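# How Much Extra Simulation Does Amortized Rejection Sampling Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance weights for a program with a rejection sampling loop can have infinite variance. Amortized rejection sampling repairs this by re-entering the loop for every trace. We determine how much of this extra simulation is necessary.

We consider programs with one loop, a fixed proposal and a black-box acceptance condition. Acceptance probabilities are at least $\epsilon$, the ideal collapsed weight has bounded relative variance, and rejections contribute at most $S$ to the second moment of one iteration's weight. For $S>1$, the minimax mean squared error from $N$ traces and $1\le B\le N$ extra evaluations of the condition is $N^{-\omega}B^{\omega-1}$, up to a power of $\log(eN/B)$. The exponent $\omega\in(0,1)$ is an explicit ratio of elliptic integrals. With no extra evaluations the error is of order exactly $N^{-\omega}$. For $S=1$ it is of order exactly $\log(eN/B)/N$.

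The lower bounds hold for all estimators, including biased and adaptive ones. Hence, for $S\ge1$, the Monte Carlo rate requires a linear amount of extra simulation. The upper bounds use signed weights, and for $S>1$ they are polynomially better in the worst case than any clipping of the naive evidence estimate.

## 1 INTRODUCTION

Users of probabilistic programming languages often define a distribution by a rejection loop. Inference compilation (Le et al., 2017) runs such a program under a learned proposal and multiplies together the likelihood ratios of all random choices, including the rejected ones. Naderiparizi et al. (2022) showed that this product has infinite variance once the rejected part of the second moment of one iteration reaches 1.

Their remedy, amortized rejection sampling (ARS), replaces the rejected factors by an unbiased estimate of a ratio of acceptance probabilities. To obtain that estimate, the inference engine must return to the state at which the loop was entered and run the loop again. It does so for every trace, and an efficient implementation forks the simulator.

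Infinite variance of one estimator does not show that this work is necessary. The traces might already contain enough information, or it might suffice to re-enter the loop for a few well-chosen traces. Later work does not decide this. Lew et al. (2022) derive ARS within a general auxiliary-variable framework, and Lipkin et al. (2025) also use additional loops to obtain weights for constrained generation. The standard remedy that needs no simulation is to clip the weights (Ionides, 2008). In the related problem of off-policy evaluation with hidden state, Hu and Wager (2023) prove that truncating a product of likelihood ratios is minimax optimal.

In this paper we find the optimal trade-off between traces and extra simulation for a single loop, up to a logarithmic factor. It has two consequences for the worst case over the class in Definition 2. First, the threshold of Naderiparizi et al. is a barrier for every estimator. Below it, the traces alone give error $O(1/N)$. At or above it, that rate requires $\Omega(N)$ extra evaluations, so the cost of ARS has the optimal order. Second, clipping is the wrong remedy when extra simulation is unavailable. For fixed $S>1$ and small $\epsilon$, its exponent is $O(\epsilon)$, whereas the optimal exponent has order $\sqrt\epsilon$.

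Our methods draw on earlier work in other areas. Damping the terms of an unstable unbiased series is familiar from the estimation of unseen species (Efron and Thisted, 1976). Donoho and Liu (1991) and Polyanskiy and Wu (2019) reduce the estimation of linear functionals from independent observations to a modulus of continuity. The latter paper and Polyanskiy et al. (2017) evaluate such moduli by complex analysis and find transitions away from the parametric rate. These are the closest precedents for our lower bound, which must also handle adaptive queries. Harmonic measure is known to govern the stability of analytic continuation (Demanet and Townsend, 2019; Trefethen, 2020). Removing bias by an occasional random correction follows Rhee and Glynn (2015).

## 2 PROBLEM FORMULATION

We use the program of Naderiparizi et al. (2022). It draws $x\sim p(x)$, repeats $z\sim p(z|x)$ until a condition $c(x,z)\in\{0,1\}$ holds, and observes a fixed $y$ with likelihood $p(y|x,z)$. The proposals $q(x)$ and $q(z|x)$ may depend on $y$, and are positive wherever the priors are. Write

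$$a(x)=\mathbb E_{p(z|x)}[c],\qquad b(x)=\mathbb E_{q(z|x)}[c],\qquad r(x)=1-a(x),$$

$$s(x)=\mathbb E_{q(z|x)}\left[\frac{p(z|x)^2}{q(z|x)^2}\,(1-c)\right].$$

Their criterion for infinite variance is that $s(x)\ge1$ with positive probability.

**Definition 1 (Traces and weights).** A *trace* $(x,z^1,\dots,z^L)$ is one execution under $q$, with accepted value $z=z^L$. Let $w^k=p(z^k|x)/q(z^k|x)$ and $w_0=\frac{p(x)}{q(x)}\,w^L\,p(y|x,z)$. The naive, collapsed and ARS weights are

$$w_{\rm IC}=w_0\prod_{k<L}w^k,\qquad w_{\rm C}=w_0\,\frac{b(x)}{a(x)},\qquad w_{\rm ARS}=w_0KT.$$

Here $K$ indicates whether one fresh draw from $q(z|x)$ is accepted, and $T$ is the length of an independent run of the loop under $p(z|x)$.

The evidence is $Z=\mathbb E[w_{\rm C}]$. The posterior mean of a function $h(x,z)$ is $\mathbb E[w_{\rm C}h]/Z$.

**Definition 2 (Program class).** For $\epsilon\in(0,1)$, $S>0$ and $V>1$, the class $\mathcal P(\epsilon,S,V)$ consists of the programs and proposals with $0<Z<\infty$ and

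$$a(x)\ge\epsilon,\quad b(x)\ge\epsilon,\quad s(x)\le S\quad\text{for all }x,\qquad \mathbb E[w_{\rm C}^2]\le VZ^2.$$

**Definition 3 (Minimax risk).** An estimator knows $\epsilon,S,p,q$ and the likelihood, but not $c$. It receives $N$ independent traces. It may then *query* $c$ at any points $(x,z)$, chosen adaptively and with randomization. Its expected number of queries must be at most $B$ on every program in the class.

We consider two problems: estimating $Z$ with loss $(\hat Z/Z-1)^2$, and estimating the posterior mean of a given $h$, where $|h|\le1$, with squared loss. For either problem, $\mathcal R(N,B)$ is the infimum over estimators of the worst-case expected loss.

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $(\epsilon,S,V)$. Put

$$\rho=1-\epsilon,\qquad I=[0,\rho],\qquad R=\sqrt S,\qquad B_+=\max(B,1),\qquad \ell=\log(eN/B_+).$$

For $S>1$, define

$$\Delta(u)=u(u-\rho)(S-\rho u),\qquad 
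\omega=\frac{\int_\rho^1\Delta(u)^{-1/2}\,du}{\int_\rho^{R}\Delta(u)^{-1/2}\,du}\in(0,1).\tag{1}$$

**Theorem 1 (Lower bound).** *On $\mathcal P(\epsilon,S,V)$, for both problems and all $N\ge1$ and $0\le B\le N$,*

$$\mathcal R(N,B)\gtrsim\begin{cases}N^{-\omega}B_+^{\,\omega-1}&\text{if }S>1,\\ \ell/N&\text{if }S=1.\end{cases}$$

The proof is in Appendices A.3 and A.4. The hard programs have finite state spaces, and their collapsed weights and single-iteration ratios are uniformly bounded. The difficulty therefore comes from the loop itself.

## 3 APPROACH

We multiply the naive weight by a number that depends only on the length of the loop. This reduces the variance and leaves a small bias, which we then correct on a random subset of the traces.

**Definition 4 (Tapered weighting).** For a real polynomial $g(u)=\sum_k\gamma_ku^k$, let

$$w_g=\gamma_{L-1}\,w_{\rm IC},\qquad \|g\|^2=\sum_k\gamma_k^2S^k,\qquad Q(u)=1-(1-u)g(u),\qquad \beta=\max_I|Q|.$$

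**Lemma 2.** *On $\mathcal P(\epsilon,S,V)$,*

$$\mathbb E[w_g|x,z]=w_{\rm C}\,\big(1-Q(r(x))\big),\qquad 
\mathbb E[w_g^2|x,z]=w_{\rm C}^2\,\frac{a(x)^2}{b(x)}\sum_k\gamma_k^2s(x)^k\le \frac{w_{\rm C}^2\|g\|^2}{\epsilon}.$$

*Proof.* Given $x$, the accepted value is independent of $(L,z^1,\dots,z^{L-1})$. One draw from $q(z|x)$, with ratio $w$, satisfies $\mathbb E[w(1-c)]=r$ and $\mathbb E[w^2(1-c)]=s$. Hence

$$\mathbb E\Big[\mathbf 1\{L=k+1\}\prod_{j\le k}w^j\,\Big|\,x,z\Big]=br^k,\qquad 
\mathbb E\Big[\mathbf 1\{L=k+1\}\prod_{j\le k}(w^j)^2\,\Big|\,x,z\Big]=bs^k.$$

Multiply by $\gamma_k$ and $\gamma_k^2$ respectively, sum over $k$, and substitute $w_0=w_{\rm C}a/b$. ∎

The same calculation with every $\gamma_k=1$ shows that $\mathcal R(N,0)\lesssim1/N$ when $S<1$.

For $S>1$ we need a polynomial of small norm that approximates $1/(1-u)$ on $I$. The truncated geometric series approximates it on the whole disc $|u|\le\rho$. That is more than we need, because rejection probabilities are real and nonnegative. The following functions take advantage of this.

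**Lemma 3.** *Let $S>1$, $\lambda=\pi/\int_0^\rho|\Delta|^{-1/2}$ and $\mu=\lambda\int_\rho^R\Delta^{-1/2}$. For each $n\ge1$ there is a function $P_n$, analytic in $|u|<S/\rho$ and with real Taylor coefficients, such that:*

1. *$|P_n|\le1$ on $I$, and $P_n(1)=\cosh(n\mu\omega)$.*
2. *$\sinh(n\mu)\le|P_n|\le\cosh(n\mu)$ on $|u|=R$.*
3. *The zeros of $P_n$ in $|u|\le R$ are $n$ simple zeros $u_1,\dots,u_n\in(0,\rho)$, and $\sum_j|P_n'(u_j)|^{-1}\le\rho R/(2\lambda)$.*

The proof is in Appendix A.1.

**Lemma 4.** *Let $S>1$. For each $n\ge1$ there is a polynomial $g$ of degree less than $d=\lceil n\mu/\log(R/\rho)\rceil$ with $\|g\|\lesssim e^{n\mu(1-\omega)}$ and $\beta\lesssim e^{-n\mu\omega}$.*

*Proof.* The function

$$\tilde g(u)=\frac{1-P_n(u)/P_n(1)}{1-u}=\sum_{k\ge0}\gamma_ku^k$$

is analytic on $|u|\le R$. By Lemma 3, its maximum modulus $\Gamma$ on $|u|=R$ satisfies $\Gamma\lesssim e^{n\mu(1-\omega)}$. Parseval's identity gives $\sum_k\gamma_k^2S^k\le\Gamma^2$.

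Let $g$ consist of the terms with $k<d$. Then $\|g\|\le\Gamma$, and on $I$,

$$|\tilde g-g|\le\Gamma\sum_{k\ge d}(\rho/R)^k\lesssim\Gamma e^{-n\mu}\lesssim e^{-n\mu\omega}.$$

The identity $Q=P_n/P_n(1)+(1-u)(\tilde g-g)$ now bounds $\beta$. ∎

To remove the bias we need an unbiased estimate of $Q(r(x))$ whose size is comparable to $\beta$, although the coefficients of $Q$ may be large. The usual U-statistic (Hoeffding, 1948) suffices.

**Lemma 5.** *Let $Q(u)=\sum_{k\le d}Q_ku^k$ satisfy $|Q|\le\beta$ on $I$, where $d\ge1$. Let $M=d+\lceil d^4/\rho^2\rceil$, $X\sim{\rm Binomial}(M,r)$, and*

$$\hat Q=\sum_{k\le d}Q_k\binom Xk\Big/\binom Mk.$$

*Then $\mathbb E\hat Q=Q(r)$. If $r\in I$, then also $\mathbb E\hat Q^2\le e\beta^2$.*

The proof is in Appendix A.2. Algorithm 1 combines these pieces.

> **Algorithm 1.** Input: a trace, a polynomial $g$ of degree less than $d$, and a probability $\alpha>0$.
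>
> 1. Set $w\leftarrow\gamma_{L-1}w_{\rm IC}$.
> 2. With probability $1-\alpha$, return $w$.
> 3. Otherwise, re-enter the loop at $x$ and compute $w_{\rm ARS}$.
> 4. Count the rejections $X$ among $M$ further draws from $p(z|x)$, and form $\hat Q$.
> 5. Return $w+w_{\rm ARS}\hat Q/\alpha$.

**Theorem 6 (Unbiased weights with little simulation).** *Let $S\ge1$ and $\delta\in(0,1]$. There are $g$ and $\alpha$ such that, on every program in $\mathcal P(\epsilon,S,V)$, Algorithm 1 makes at most $\delta$ queries in expectation and returns a possibly negative weight $w$ with*

$$\mathbb E[w|x,z]=w_{\rm C},\qquad 
\mathbb E[w^2|x,z]\lesssim w_{\rm C}^2\times\begin{cases}\big(\log^4(e/\delta)/\delta\big)^{1-\omega}&\text{if }S>1,\\ \log(e/\delta)&\text{if }S=1.\end{cases}$$

*Proof.* Given $(x,z)$, the variables $K$, $T$ and $\hat Q$ are independent. We have $\mathbb EK=\mathbb EK^2=b$, $\mathbb ET=1/a$ and $\mathbb ET^2\le2/a^2$. So $w_{\rm ARS}$ has conditional mean $w_{\rm C}$ and conditional second moment at most $2w_{\rm C}^2/\epsilon$.

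The random correction therefore has conditional mean $w_{\rm C}Q(r)$, which cancels the bias in Lemma 2. Lemmas 2 and 5 also give

$$\mathbb E[w^2|x,z]\le\frac{2w_{\rm C}^2}{\epsilon}\left(\|g\|^2+\frac{2e\beta^2}{\alpha}\right).\tag{2}$$

Take $\alpha=\alpha_0\delta/\log^4(e/\delta)$, with a constant $\alpha_0\in(0,1)$ chosen below.

If $S>1$, use Lemma 4 with $n=\lceil\log(1/\alpha)/(2\mu)\rceil$. Both terms in the parentheses of (2) are then $\lesssim\alpha^{\omega-1}$.

If $S=1$, use $g=1+u+\dots+u^{d-1}$ with $d=\lceil\log(1/\alpha)/(2\log(1/\rho))\rceil$. Then $\|g\|^2=d$ and $\beta^2=\rho^{2d}\le\alpha$.

In both cases $d\lesssim\log(e/\alpha_0)\log(e/\delta)$, uniformly in $\alpha_0$. The expected number of queries is at most

$$\alpha(1+1/\epsilon+M)\lesssim\delta\,\alpha_0\log^4(e/\alpha_0).$$

It is therefore at most $\delta$ when $\alpha_0$ is small enough. ∎

**Theorem 7 (Upper bound).** *On $\mathcal P(\epsilon,S,V)$, for both problems and all $N\ge1$ and $0\le B\le N$,*

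$$\mathcal R(N,B)\lesssim\begin{cases}N^{-\omega}\max(1,B/\ell^4)^{\omega-1}&\text{if }S>1,\\ \ell/N&\text{if }S=1.\end{cases}$$

*Proof.* Let $\hat Z_h$ be the average of $wh$ over the traces, and let $E_h=|\hat Z_h-\mathbb E[w_{\rm C}h]|/Z$. The evidence loss of $\hat Z_1$ is $E_1^2$.

Estimate the posterior mean by $\hat Z_h/\hat Z_1$ projected onto $[-1,1]$, or by 0 if $\hat Z_1=0$. Its error is at most $2(E_1+E_h)$ when $E_1\le1/2$, and at most $2\le4E_1$ otherwise. It thus suffices to bound $\mathbb E[E_h^2]$ for all $|h|\le1$.

With no queries, take $w=w_g$. Lemma 2 gives

$$\mathbb E[E_h^2]\le\beta^2+\frac{V\|g\|^2}{\epsilon N}.$$

For $S>1$, Lemma 4 with $e^{2n\mu}\asymp N$ makes this $\lesssim N^{-\omega}$. For $S=1$, the truncated geometric series with $d\asymp\log(eN)$ and $\rho^{2d}\le1/N$ makes it $\lesssim\log(eN)/N$.

For $B\ge1$ we may instead apply Theorem 6 with $\delta=B/N$. This gives $\mathbb E[E_h^2]\lesssim N^{-\omega}(B/\ell^4)^{\omega-1}$ for $S>1$, and $\mathbb E[E_h^2]\lesssim\ell/N$ for $S=1$. Use whichever estimator has the smaller bound. ∎

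**Corollary 8.** *Let $S\ge1$. Risk $O(1/N)$ on $\mathcal P(\epsilon,S,V)$ is attainable if and only if $B=\Omega(N)$. Moreover, any unbiased weight computed from one trace and $\delta\in(0,1]$ expected queries has worst-case relative variance $\gtrsim\delta^{\omega-1}$ if $S>1$, and $\gtrsim\log(e/\delta)$ if $S=1$.*

*Proof.* The first claim follows from Theorems 1 and 7. For the second, average $N=\lceil1/\delta\rceil$ independent weights and apply Theorem 1 with $B=N\delta$. ∎

## 4 COMPARISON WITH CLIPPING

We now compare tapering with clipping when no queries are made. For $S>1$ define

$$\omega_0=\frac{\log(1/\rho)}{\log(R/\rho)}.$$

**Proposition 9.** *Let $S>1$ and consider the evidence problem on $\mathcal P(\epsilon,S,V)$.*

1. *Any estimator that never exceeds the average of the $N$ naive weights has worst-case risk $\gtrsim N^{-\omega_0}$. Moreover $\omega_0<\omega$.*
2. *Suppose $\epsilon\le1/3$ and $1+\epsilon<S^{1/4}$. Let $g_N$ be polynomials with nonnegative coefficients, and suppose that the average of $w_{g_N}$ has worst-case risk $O(N^{-t})$. Then $t\le C_0\epsilon/\log S$, where $C_0$ is an absolute constant.*

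The proof is in Appendix A.5. Part 1 covers clipping at data-dependent thresholds, as well as setting the weights of long traces to zero.

Fix $S>1$ and let $\epsilon\to0$. The numerator in (1) is asymptotic to $2\sqrt{\epsilon/(S-1)}$, and the denominator has a finite positive limit. So $\omega$ has order $\sqrt\epsilon$, while $\omega_0\sim2\epsilon/\log S$. By part 2, a taper needs negative coefficients to achieve this gain.

The table gives rounded values, with $\omega$ obtained by numerical integration of (1).

| $S$ | $\epsilon$ | Limit for clipping, $\omega_0$ | Optimal exponent, $\omega$ |
|---|---|---|---|
| 2 | 0.1 | 0.23 | 0.44 |
| 2 | 0.01 | 0.028 | 0.15 |

Traces and queries also reinforce each other. In the first row, take $B=\sqrt N$. Applying ARS to as many traces as the budget allows guarantees error $O(N^{-1/2})$. The traces alone give about $N^{-0.44}$. Algorithm 1 uses both and gives about $N^{-0.72}$.

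## 5 IMPLEMENTATION

The coefficients of the taper can be tabulated before inference. The construction in Appendix A.1 gives $\Delta P_n''+\frac12\Delta'P_n'=n^2\lambda^2P_n$ and $P_n(0)=(-1)^n$. Writing $P_n(u)=\sum_kt_ku^k$ with $t_{-1}=0$, we obtain

$$\rho S(k+1)(k+\tfrac12)\,t_{k+1}=\big((S+\rho^2)k^2-n^2\lambda^2\big)t_k-\rho(k-1)(k-\tfrac12)\,t_{k-1}.$$

Then $\gamma_k=1-(t_0+\dots+t_k)/\cosh(n\mu\omega)$ for $k<d$, and $\gamma_k=0$ otherwise.

Without queries, the method needs only the naive weight and the loop length of each trace, so it can be applied to stored traces. With queries, it re-enters the loop for an expected fraction $\alpha$ of the traces. Algorithm 1 remains unbiased if the assumed $\epsilon$ and $S$ are wrong, because the cancellation of the bias is a polynomial identity. Its variance and cost bounds do depend on them.

## 6 DISCUSSION

On the class $\mathcal P(\epsilon,S,V)$ with $S\ge1$, no post-processing of the traces, combined with $o(N)$ queries, recovers the Monte Carlo rate. The linear overhead of ARS is therefore necessary. For smaller budgets and $S>1$, the single exponent $\omega$ describes the trade-off.

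The bounds match up to constants when $S=1$, when $B$ is bounded, and when $B\asymp N$. In the remaining range we leave a gap of at most $\ell^{4(1-\omega)}$.

The results concern the worst case with a black-box condition, and structure such as smoothness of $a(x)$ may permit faster rates. The lower bounds extend to any larger class of programs, but we prove the upper bounds for one loop only. The constants are not optimized, and we report no experiments. Finally, signed weights cannot be used directly for resampling or pseudo-marginal methods; Jacob and Thiery (2015) study this obstacle in general.

## References

Akhiezer, N. I. (1990). *Elements of the Theory of Elliptic Functions*. AMS.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*.

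Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*.

Efron, B. and Thisted, R. (1976). Estimating the number of unseen species: How many words did Shakespeare know? *Biometrika*.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*.

Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*. arXiv:2110.12343.

Ionides, E. L. (2008). Truncated importance sampling. *Journal of Computational and Graphical Statistics*.

Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Annals of Statistics*. arXiv:1309.6473.

Le, T. A., Baydin, A. G. and Wood, F. (2017). Inference compilation and universal probabilistic programming. *AISTATS*.

Lew, A. K., Cusumano-Towner, M. and Mansinghka, V. K. (2022). Recursive Monte Carlo and variational inference with auxiliary variables. *UAI*. arXiv:2203.02836.

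Lipkin, B. et al. (2025). Fast controlled generation from language models with adaptive weighted rejection sampling. arXiv:2504.05410.

Naderiparizi, S. et al. (2022). Amortized rejection sampling in universal probabilistic programming. *AISTATS*. arXiv:1910.09056.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

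## A PROOFS

### A.1 Proof of Lemma 3

We transplant the Chebyshev polynomials by an elliptic integral, a classical device in approximation theory (Akhiezer, 1990).

On $\Omega=\{|u|<S/\rho\}\setminus I$, define the analytic branch

$$\sqrt\Delta=u\,(1-\rho/u)^{1/2}(S-\rho u)^{1/2}$$

using principal roots. Its limits on $(0,\rho)$ from above and below are $\pm i|\Delta|^{1/2}$. By the choice of $\lambda$, the integral of $\lambda/\sqrt\Delta$ around $I$ is $2\pi i$. Hence

$$\phi(u)=\exp\Big(\lambda\int_\rho^u\frac{dv}{\sqrt{\Delta(v)}}\Big)$$

is single-valued, analytic and nonzero on $\Omega$. Its limits at $u\in I$ from the two sides are $e^{\pm i\vartheta(u)}$, where $\vartheta(u)=\lambda\int_u^\rho|\Delta|^{-1/2}$ decreases from $\pi$ to 0.

Set $P_n=(\phi^n+\phi^{-n})/2$. It extends continuously to $I$, where it equals $\cos n\vartheta$. By Morera's theorem it is analytic in the whole disc. It is real on $I$, so its Taylor coefficients are real. Since $\phi(1)=e^{\mu\omega}$, part 1 follows.

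On $|u|=R$ we have $S=u\bar u$, so $\Delta(u)=u^2|u-\rho|^2$. Thus $du/\sqrt\Delta$ is purely imaginary along this circle, and $|\phi|=\phi(R)=e^\mu$ there. This proves part 2.

The harmonic function $\log|\phi|$ is 0 on $I$ and $\mu$ on the circle. By the maximum principle it is positive in between, so $|P_n|\ge\sinh(n\log|\phi|)>0$ there. The zeros in $|u|\le R$ are therefore the $n$ points of $I$ where $n\vartheta=(j-\frac12)\pi$. At each of them,

$$|P_n'|=n\lambda|\Delta|^{-1/2}\ge\frac{2n\lambda}{\rho R},$$

because $|\Delta|\le\rho^2S/4$ on $I$. This proves part 3. ∎

The proof also identifies $\omega=\log|\phi(1)|/\mu$ as the harmonic measure of the circle, seen from the point 1, in the slit disc $\{|u|<R\}\setminus I$.

### A.2 Proof of Lemma 5

Write $X=\xi_1+\dots+\xi_M$ with independent Bernoulli($r$) terms. Let $e_j$ denote the $j$th elementary symmetric polynomial in $M$ variables, so that $\binom Xk=e_k(\xi)$. Expanding around $r$ gives

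$$e_k(\xi)=\sum_{j\le k}\binom{M-j}{k-j}r^{k-j}e_j(\xi-r).$$

Since $\binom{M-j}{k-j}/\binom Mk=\binom kj/\binom Mj$, we have

$$\hat Q=\sum_{j=0}^d\frac{Q^{(j)}(r)}{j!}\,\frac{e_j(\xi-r)}{\binom Mj}.$$

The terms are orthogonal, and the one with $j=0$ is the constant $Q(r)$. This proves unbiasedness. Also $\mathbb E[e_j(\xi-r)^2]=\binom Mj(r(1-r))^j$.

Markov's inequality for polynomials states that $\max_I|f'|\le(2d^2/\rho)\max_I|f|$ when $f$ has degree at most $d$ (Borwein and Erdélyi, 1995). Iterating it gives $|Q^{(j)}|\le(2d^2/\rho)^j\beta$ on $I$. Using $r(1-r)\le1/4$ and $\binom Mj\ge(M-d)^j/j!$, we obtain

$$\mathbb E\hat Q^2\le\beta^2\sum_{j=0}^d\frac1{j!}\left(\frac{d^4}{\rho^2(M-d)}\right)^j\le e\beta^2.\qquad∎$$

### A.3 From signed measures to hard programs

For a finitely supported signed measure $\nu$ on $I$, define

$$m_k=\int u^k\,d\nu,\qquad \|\nu\|_*^2=\sum_{k\ge0}m_k^2S^{-k},\qquad \|\nu\|_1=|\nu|(I),\qquad F(\nu)=\int\frac{d\nu(u)}{1-u}.$$

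We will use $\nu$ to perturb the distribution of $r(x)$ over the states $x$. Then $F(\nu)$ controls the change in the answer, $\|\nu\|_*$ controls what a trace reveals, and $\|\nu\|_1$ controls what a query reveals.

**Lemma 10.** *Let $S\ge1$, and let $\nu\ne0$ satisfy $|F(\nu)|\ge2|m_0|/\epsilon$. For both problems,*

$$\mathcal R(N,B)\gtrsim\frac{F(\nu)^2}{N\|\nu\|_*^2+B_+\|\nu\|_1^2}.$$

*Proof.* We may assume $F(\nu)\neq0$. Replacing $\nu$ by $\nu-m_0\delta_\rho$ retains at least half of $|F(\nu)|$. It increases both norms by at most a constant factor, since $|m_0|$ is bounded by each of them and $\rho^2<S$. After rescaling, we may thus assume that $m_0=0$ and $\|\nu\|_1=1$.

We use Le Cam's method with two distributions over programs (Tsybakov, 2009). A size parameter $H$ tends to infinity while $N$, $B$ and $\nu$ stay fixed.

**The programs.** Let $\kappa=S/\rho>1$ and $\zeta=\rho+\eta\epsilon$, where $\eta\in(0,1/2]$ is fixed below. The state $x$ is uniform on $\{1,\dots,H\}$ under both $p$ and $q$. The loop variable lies in $\{0,1,\dots,H\}$, with

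$$p(0|x)=1-\zeta,\qquad q(0|x)=1-\frac\zeta\kappa,\qquad p(z|x)=\frac\zeta H,\qquad q(z|x)=\frac{\zeta}{\kappa H}\quad(z\ge1).$$

Let $G$ be a finitely supported probability measure on $I$ with $G(\{\rho\})\ge1-\eta$. Independently for each $x$, draw $U_x\sim G$. Let $c(x,\cdot)$ reject a uniformly random subset of $\{1,\dots,H\}$ of size $\lfloor HU_x/\zeta\rfloor$, and accept everything else. Then

$$U_x-1/H\le r(x)\le U_x,\qquad b(x)=1-r(x)/\kappa,\qquad s(x)=\kappa\,r(x).$$

In particular $a,b\ge\epsilon$ and $s\le S$.

For the evidence problem, take the likelihood $\mathbf 1\{z=0\}$. For the posterior problem, take the likelihood 1 and $h=\mathbf 1\{z=0\}$. In both cases the estimand is

$$\theta=\frac1H\sum_x\frac{1-\zeta}{1-r(x)}\le1,$$

so both losses are at least $(\hat\theta-\theta)^2$. By the law of large numbers, $\theta\to(1-\zeta)F(G)$ in probability.

It remains to check the condition involving $V$. We always have $0\le w_{\rm C}\le\kappa/\epsilon$. At a state with $U_x=\rho$, in the limit $H\to\infty$, the accepted value is 0 with probability $(1-\zeta/\kappa)/(1-\rho/\kappa)=1-O(\eta)$. In that case

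$$w_{\rm C}=(1-\eta)\,\frac{1-\rho/\kappa}{1-\zeta/\kappa}=1+O(\eta).$$

Thus $Z$ and $\mathbb E[w_{\rm C}^2]$ converge in probability to limits that are $1+O(\eta)$, uniformly in $G$. Since $V>1$, we can fix $\eta=\eta(\epsilon,S,V)$ so that the random program belongs to $\mathcal P(\epsilon,S,V)$ with probability $1-o(1)$.

**The two hypotheses.** For $\sigma\in(0,1/2]$, set

$$G_\pm=(1-\eta)\delta_\rho+\eta\,(|\nu|\pm\sigma\nu).$$

These are probability measures of the required form. The corresponding limits of $\theta$ differ by $D=2(1-\zeta)\eta\sigma|F(\nu)|$.

**Information in the traces.** Summarize a trace by the pair $(L-1,\mathbf 1\{z\ne0\})$. As $H\to\infty$, the $N$ summaries converge in total variation to independent draws from the law

$$\Pi_\pm(k,0)=(1-\zeta/\kappa)\,\kappa^{-k}\int u^k\,dG_\pm,\qquad 
\Pi_\pm(k,1)=\kappa^{-k-1}\int(\zeta-u)\,u^k\,dG_\pm.$$

The atom at $\rho<\zeta$ makes each of these probabilities $\gtrsim(\rho/\kappa)^k$. The difference between the two hypotheses is at most $2\sigma\kappa^{-k}(|m_k|+|m_{k+1}|)$. Since $\kappa\rho=S$,

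$$\chi^2(\Pi_+\|\Pi_-)\lesssim\sigma^2\sum_k(m_k^2+m_{k+1}^2)S^{-k}\lesssim\sigma^2\|\nu\|_*^2.$$

With probability $1-o(1)$, the $N$ states are distinct and no trace repeats a value of the loop variable. The model is invariant under permutations of the states, and under separate permutations of the labels $1,\dots,H$ within each state. Given this event and the summaries, the full traces are therefore uniformly distributed over the same set under both hypotheses.

By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, the total variation distance between the two laws of the $N$ full traces is $\lesssim\sigma\sqrt N\|\nu\|_*+o(1)$.

**Information in the queries.** Strengthen a query at state $x$ so that it reveals $U_x$ and the entire rejected set of $x$. The likelihood of the traces factorizes over states. Given the traces, these pairs are therefore independent across states.

For each state, the density ratio between the two priors lies between $\frac{1-\sigma}{1+\sigma}$ and its reciprocal. Both posteriors are obtained by multiplying by the same likelihood and normalizing. Their ratio thus lies between $(\frac{1-\sigma}{1+\sigma})^2$ and its reciprocal, and so is within $16\sigma$ of 1.

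Consequently a query to a state not queried before contributes at most $256\sigma^2$ to the KL divergence, however that state was chosen. A repeated query contributes nothing. By the chain rule, $J=\lceil8B_+\rceil$ adaptive queries contribute at most $256\sigma^2J$, conditionally on any traces.

Pinsker's inequality and the triangle inequality now bound the total variation distance for the traces and $J$ queries together by

$$C\sigma\big(N\|\nu\|_*^2+B_+\big)^{1/2}+o(1),$$

where $C=C(\epsilon,S,V)\ge1$. Choose $\sigma$ so that the first term equals $1/2$. This choice satisfies $\sigma\le1/2$.

**The test.** Suppose that an estimator has worst-case risk $\mathcal R'$. Run it, and stop with an arbitrary decision if it asks for more than $J$ queries. Otherwise choose the hypothesis whose limiting value of $\theta$ is closer to $\hat\theta$.

With probability $1-o(1)$, the program is in the class and $\theta$ is within $D/4$ of its limit. An error then requires more than $J$ queries or $|\hat\theta-\theta|\ge D/4$. Under each hypothesis, the error probability is thus at most $1/8+16\mathcal R'/D^2+o(1)$.

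By the total variation bound, the two error probabilities sum to at least $1/2-o(1)$. Letting $H\to\infty$ gives $\mathcal R'\ge D^2/128$. Substituting $D$ and $\sigma$ proves the lemma. ∎

### A.4 Proof of Theorem 1

**The case $S>1$.** With the zeros from Lemma 3, take $\nu=\sum_j\delta_{u_j}/P_n'(u_j)$. Then $\|\nu\|_1\lesssim1$. By the residue theorem,

$$m_k=\frac1{2\pi i}\oint_{|u|=R}\frac{u^k}{P_n(u)}\,du.$$

The numbers $m_k/R^{k+1}$ are thus Fourier coefficients of $1/P_n$ on the circle. Bessel's inequality gives $\|\nu\|_*\le R/\sinh(n\mu)\lesssim e^{-n\mu}$.

The point 1 lies inside the circle, so the residue theorem also gives

$$F(\nu)-\frac1{P_n(1)}=\frac1{2\pi i}\oint_{|u|=R}\frac{du}{(1-u)P_n(u)}.$$

The right side has modulus at most $R/((R-1)\sinh(n\mu))$. Recall that $P_n(1)=\cosh(n\mu\omega)$, $\omega<1$ and $|m_0|\le\|\nu\|_*$. There is therefore a constant $n_0\ge1$ such that

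$$F(\nu)\ge\tfrac12e^{-n\mu\omega}\ge2|m_0|/\epsilon\qquad\text{for all }n\ge n_0.$$

Take $n=n_0+\lceil\log(N/B_+)/(2\mu)\rceil$, so that $e^{2n\mu}\asymp N/B_+$. Lemma 10 gives

$$\mathcal R(N,B)\gtrsim\frac{e^{-2n\mu\omega}}{Ne^{-2n\mu}+B_+}\gtrsim N^{-\omega}B_+^{\,\omega-1}.$$

**The case $S=1$.** Let $u_j=\rho j/n$ for $1\le j\le n$, and define

$$\Psi(u)=\prod_j\frac{u-u_j}{1-u_ju},\qquad f(u)=\frac{1-\Psi(u)}{1-u}.$$

Since $\Psi(1)=1$, the only poles of $f$ are simple poles at the points $1/u_j$. Also $f$ vanishes at infinity. Its partial fraction expansion is

$$f(u)=\sum_j\frac{\nu_j}{1-u_ju},\qquad \nu_j=(1+u_j)\prod_{i\ne j}\frac{1-u_iu_j}{u_j-u_i}.$$

Take $\nu=\sum_j\nu_j\delta_{u_j}$. Its moments are the Taylor coefficients of $f$. Hence $|m_0|=|1-\Psi(0)|\le2$ and

$$F(\nu)=f(1)=\Psi'(1)=\sum_j\frac{1+u_j}{1-u_j}\ge n.$$

Because $\Psi(u_j)=0$, we also have

$$\|\nu\|_*^2=\sum_km_k\sum_j\nu_ju_j^k=\sum_j\nu_jf(u_j)=\sum_j\frac{\nu_j}{1-u_j}=F(\nu).$$

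Finally, using $n^n/n!\le e^n$,

$$\|\nu\|_1\le2\Big(\frac n\rho\Big)^{n-1}\sum_{j=1}^n\frac1{(j-1)!\,(n-j)!}\le\Big(\frac{2e}\rho\Big)^n.$$

Take $n=\lceil4/\epsilon\rceil+\lfloor\log(N/B_+)/(2\log(2e/\rho))\rfloor$. Then the hypothesis of Lemma 10 holds, $n\asymp\ell$, and $B_+\|\nu\|_1^2\lesssim N$. Therefore

$$\mathcal R(N,B)\gtrsim\frac{F(\nu)^2}{N(F(\nu)+1)}\gtrsim\frac\ell N.\qquad∎$$

### A.5 Proof of Proposition 9

For $r\in I$, consider the program with one state, $z\in\{0,1\}$ and likelihood 1, which accepts only $z=0$. Let $p(1)=r$ and $q(1)=r\rho/S$. This program belongs to the class. It has $w_{\rm C}=Z=1$ and $s=rS/\rho$.

**Part 1.** Take $r=\rho$ and write $\tau=\rho^2/S$. Let $k\ge1$ be the least integer with $\tau^k\le1/(2N)$. With probability at least $1/2$, all $N$ traces have fewer than $k$ rejections. Conditionally on this event, the average naive weight has mean

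$$\frac{1-\rho^k}{1-\tau^k}\le1-(\rho^k-\tau^k)\le1-\epsilon\rho^k.$$

By Jensen's inequality, an estimator bounded above by this average has risk at least $\epsilon^2\rho^{2k}/2$. The claimed bound follows from $\rho^{2k}=(\tau^k)^{\omega_0}\ge(\tau/(2N))^{\omega_0}$.

To compare the exponents, consider the harmonic function

$$\frac{\log|\phi(u)|}{\mu}-\frac{\log(|u|/\rho)}{\log(R/\rho)}$$

on the annulus $\rho<|u|<R$. It vanishes on the outer circle and is positive on the inner circle except at $\rho$, where it vanishes. It is therefore positive at $u=1$, where it equals $\omega-\omega_0$.

**Part 2.** We may assume $t>0$. Write $g=g_N$. Here $O(\cdot)$ refers to $N\to\infty$.

By Lemma 2, the bias on the program with parameter $r$ is $-Q(r)$. Hence $\max_I|Q|=O(N^{-t/2})$, and so $g(\rho)=O(1)$. At $r=\rho$ the second moment of $w_g$ is at least $\epsilon^2\|g\|^2$, so the risk bound forces $\|g\|=O(\sqrt N)$. The Cauchy–Schwarz inequality then gives $g(S^{1/4})=O(\sqrt N)$.

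Since the coefficients are nonnegative, Hölder's inequality yields

$$g(1+\epsilon)\le g(\rho)^{1-v}g(S^{1/4})^{v}=O(N^{v/2}),\qquad 
v=\frac{\log((1+\epsilon)/\rho)}{\log(S^{1/4}/\rho)}\le\frac{12\epsilon}{\log S}.$$

Nonnegativity also gives $|g(u)|\le g(|u|)$. Thus $|Q|=O(N^{v/2})$ on the disc $|u-\rho|\le2\epsilon$, while $|Q|=O(N^{-t/2})$ on its radius $[\rho-2\epsilon,\rho]\subseteq I$.

Slit the disc along this radius, and let $\omega_*>0$ be the harmonic measure of the slit seen from the point $1=\rho+\epsilon$. By scaling, $\omega_*$ is an absolute constant. The two-constants theorem (Ransford, 1995) bounds $|Q(1)|$ by its maximum on the slit to the power $\omega_*$, times its maximum on the disc to the power $1-\omega_*$. Therefore

$$1=Q(1)=O\big(N^{(-\omega_*t+(1-\omega_*)v)/2}\big).$$

It follows that $t\le v/\omega_*\le12\epsilon/(\omega_*\log S)$. ∎
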